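# Maximum Likelihood Can Need One Sensor Where Polynomial-Time Network Identification Needs Linearly Many, Assuming Hardness of LWE

Claude

*Autonomous unpublished manuscript*

**Abstract**—Maximum likelihood can identify a dynamic network from few measured signals, but it leads to a nonconvex problem. We show that the computational difficulty can be inherent, also for typical parameter values. For every $\delta>0$ we construct known tree interconnections of $M$ modules of order at most $M^\delta$, with linearly many exogenous signals and with parameters drawn uniformly from a specified box. With probability tending to one, maximum likelihood recovers all plant transfer functions from one sensor and polynomially many samples. Assume that learning with errors (LWE) is hard at every inverse-polynomial noise rate. Then every polynomial-time method with polynomially bounded excitation and at most $(1/3-\delta)M$ sensors makes a constant error in a constant fraction of the modules, even if it chooses sensors and excitation adaptively. About $M/3$ sensors suffice in polynomial time. Identifiability of these trees uses the prescribed orders. A second family, with three sensors and threshold $M/7$, is identifiable without any restriction on the orders.

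*Keywords:* System identification, Networks, Maximum likelihood estimation, Partial measurements, Computational complexity.

## I. Introduction

A basic question in the identification of dynamic networks is how many signals must be measured. Three lines of research bear on it.

The first asks when the closed-loop transfer matrix determines the modules [1]–[3]. Finitely many solutions can remain even when the network is generically locally identifiable [4].

The second constructs estimators. Prediction-error methods fit separate equations when enough signals are available [5], while likelihood-based methods integrate out the missing signals [6], [7]. Hansson, da Mata and Andersen [8] prove that maximum likelihood (ML) is consistent for identifiable networks of autoregressive moving-average models with exogenous inputs (ARMAX), under stability and excitation conditions. In their experiments ML works with one sensor, but it is slow and sometimes fails to converge. The competing prediction-error method is fast but needs another sensor.

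The third concerns complexity. Well-conditioned state-space models can be learned in polynomial time up to a change of coordinates [9], whereas poorly excited systems can require exponentially many samples [10]. Worst-case NP-hardness is known for low-rank approximation with missing data [11] and for ML reconstruction of epidemic networks [12].

These results leave open whether the trade-off observed in [8] could be removed by a better algorithm. We show that in general it cannot, under a standard cryptographic assumption. For every $\delta>0$ we construct networks of $M$ ARMAX modules of order at most $M^\delta$, and we draw their parameters uniformly from the box (3) below. The following hold with probability tending to one.

1. For a family of trees, ML estimates every plant transfer function accurately from one sensor and polynomially many samples (Theorem 5).
2. With $(M+2)/3$ sensors, a correlation method does so in polynomial time (Theorem 6).
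3. Under the LWE assumption of Section VI, every polynomial-time method with polynomially bounded excitation and at most $(1/3-\delta)M$ sensors fails on a constant fraction of the modules. It may place its sensors anywhere and collect any polynomial amount of data (Theorem 8).
4. The same conclusions hold, with three sensors and threshold $M/7$, for acyclic networks that are identifiable among transfer functions of arbitrary order.

To our knowledge, these are the first average-case computational lower bounds on the number of sensors for an identifiable linear network.

The reduction adapts the lossy-function technique of Peikert and Waters [13], in the form used by Goldwasser et al. [14] to tolerate leakage. Letting an algorithm choose which internal signals to read resembles the probing model of [15]. Lattice assumptions have earlier given lower bounds for Gaussian mixtures [16] and sparse regression [17].

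We first describe the networks and establish identifiability. We then analyze the two estimators and prove the lower bound.

### A. Notation

For a stable transfer function or matrix $F(z)=\sum_{k\ge0}F_kz^{-k}$, we let $\|F\|_2$ and $\|F\|_1$ be the Euclidean norm and the absolute sum of all impulse response coefficients. We fix a rational $\epsilon\in(0,1/4)$. The letter $\kappa$ denotes a constant that depends only on $\epsilon$ and may increase from line to line. The size parameter $n$ is tacitly taken sufficiently large, and *with high probability* means with probability tending to one as $n\to\infty$.

## II. Model of Network

We use the model class of [8]. Module $j$ has order $T_j$ and satisfies

$$
A^jy^j=B^ju^j+C^je^j, \tag{1}
$$

where $A^j=1+\sum_la^j_lz^{-l}$, $B^j=\sum_lb^j_lz^{-l}$ and $C^j=1+\sum_lc^j_lz^{-l}$, with $1\le l\le T_j$. We omit the index $l$ for first-order modules. The variables $e^j_k$ are independent and Gaussian, with mean zero and variance $\lambda^j$. We write $G^j=B^j/A^j$ and $H^j=C^j/A^j$. The modules are connected by

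$$
u_k=\Upsilon y_k+\Omega r_k, \tag{2}
$$

where $\Upsilon$ and $\Omega$ are known zero-one matrices and the exogenous signal $r$ is known. A *sensor* measures one module input or output. All signals are zero for $k\le0$.

The true parameter $\theta_0$ is uniformly distributed on the box $\Theta$ given by

$$
|a^j_l|\le4^{-l},\qquad |c^j_l|\le4^{-l},\qquad 1\le b^j_l\le2,\qquad 1\le\lambda^j\le2. \tag{3}
$$

### A. Interconnection

Let $h\in\{1,3\}$ and $J=\lceil1/\epsilon\rceil$. For an integer $\nu$, put

$$
n=\nu^J,\qquad T=\left\lceil\frac{\epsilon^2\nu}{16\log_2n}\right\rceil\le n^\epsilon. \tag{4}
$$

The network has $n$ *cells*, divided into groups $I_1,\dots,I_{n/\nu}$ of size $\nu$. Cell $i$ contains two chains of $h$ first-order modules. We call these modules *leaves* and label them $it+$ and $it-$ for $1\le t\le h$. The cell also contains a *trunk* of order $T$, labeled $i$. Outside the cells there are $h$ first-order *roots*, labeled $0t$. Thus $M=(2h+1)n+h$.

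With $y^{i,0,\pm}=0$, the inputs are

$$
\begin{aligned}
u^{it\pm}&=y^{i,t-1,\pm}+r^{it}, & u^i&=y^{ih+}+y^{ih-}+r^i,\\
u^{0t}&=\textstyle\sum_i(y^{it+}+y^{it-})+r^{0t}\quad(t<h), & u^{0h}&=\textstyle\sum_iy^i+r^{0h},
\end{aligned}
$$

except that one more exogenous signal $\rho^g$ is added to $u^{ih+}$ for all $i\in I_g$. The vector $r$ in (2) collects all these exogenous signals. For $h=1$ the modules form a tree, in which two leaves feed each trunk and the trunks feed the root.

The ML estimator measures only the $h$ root outputs. Define

$$
S^i_{tt'}=\prod_{l=t}^{t'}G^{il+}+\prod_{l=t}^{t'}G^{il-},\qquad Z^g=\sum_{i\in I_g}G^iG^{ih+}.
$$

The nonzero entries of the transfer matrix $G_c$ from $r$ to the root outputs are

$$
G^{0t},\quad G^{0h}G^i,\quad G^{0t'}S^i_{tt'}\ (t\le t'<h),\quad G^{0h}G^iS^i_{th},\quad G^{0h}Z^g. \tag{5}
$$

### B. Uniform Bounds

From (3) we have $\|A^j-1\|_1\le1/3$, and likewise for $C^j$. Hence

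$$
\|1/A^j\|_1\le\tfrac32,\qquad \|H^j\|_1\le2,\qquad\|1/H^j\|_1\le2,\qquad\|G^j\|_1\le3T_j. \tag{6}
$$

Moreover, $|A^j(z)|\ge2/5$ for $|z|\ge2/3$. An exogenous signal or disturbance reaches any network signal along at most $n$ paths. Each path contains at most $h+2$ modules and at most one trunk. By (6) and Cauchy's estimate on $|z|=2/3$, the corresponding transfer function $F$ satisfies

$$
\|F\|_1\le n^\kappa,\qquad |F_k|\le n^\kappa(2/3)^{k-T}. \tag{7}
$$

The first bound also holds for the partial derivatives of $F$ with respect to $\theta$. Both bounds remain valid if the trunk numerator coefficients lie in $[1,3]$.

## III. Identifiability

For $\sigma\in\{0,1\}^n$, let $\theta^\sigma$ be obtained from $\theta$ by exchanging the two chains, including their noise models, in each cell with $\sigma_i=1$. This operation preserves the uniform distribution on $\Theta$. In (5) it changes only the factors $Z^g$:

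$$
Z^g(\theta^\sigma)=Z^g(\theta)+\sum_{i\in I_g}\sigma_iF^i(\theta),\qquad F^i=G^i(G^{ih-}-G^{ih+}). \tag{8}
$$

The impulse response of $F^i$ starts at lag two. Let $f^i_l$ be its coefficient at lag $l+1$, and put $d^i=b^{ih-}-b^{ih+}$. For $1\le l\le T$,

$$
f^i_l=d^ib^i_l+\text{a linear function of }b^i_1,\dots,b^i_{l-1}. \tag{9}
$$

Define the *gap* of cell $i$ as the smallest of the numbers $|a^{it+}-a^{it-}|$ and $|b^{it+}-b^{it-}|$, $1\le t\le h$. Let $\mathcal G$ be the event that all gaps are at least $n^{-2}$. It has probability $1-O(1/n)$.

**Lemma 1.** *If cell $i$ has positive gap, then the functions $S^i_{tt'}$ determine its leaf transfer functions up to exchange of the chains. This holds among first-order leaves if $h=1$, and among all rational leaves if $h=3$.*

*Proof:* For $h=1$, the function $S^i_{11}$ has two distinct poles with nonzero residues, and its partial fraction expansion is unique.

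For $h=3$, write $S_t=S^i_{tt}$ and $D_t=G^{it+}-G^{it-}$. Then

$$
\begin{aligned}
2S^i_{12}&=S_1S_2+D_1D_2,\qquad 2S^i_{23}=S_2S_3+D_2D_3,\\
4S^i_{13}&=S_1S_2S_3+S_1D_2D_3+S_2D_1D_3+S_3D_1D_2.
\end{aligned}
$$

Since $S_2\ne0$, the products $D_1D_2$, $D_2D_3$ and $D_1D_3$ are determined. They are nonzero, so they determine $D_1^2$ and then $(D_1,D_2,D_3)$ up to a common sign. Changing this sign exchanges the chains. ∎

**Lemma 2.** *With high probability,*

$$
\Big\|\sum_{i\in I_g}\sigma_iF^i(\theta_0)\Big\|_2\ge n^{-\kappa}
$$

*for every $g$ and every $\sigma$ that does not vanish on $I_g$. With probability one, all these sums are nonzero.*

*Proof:* Fix $g$, $\sigma$ and an index $i\in I_g$ with $\sigma_i=1$. Condition on all parameters except $b^i\in[1,2]^T$. By (9), the coefficients of the sum at lags $2,\dots,T+1$ are an affine function of $b^i$ with determinant $(d^i)^T$. The norm of the sum is therefore at most $\tau$ with conditional probability at most $(2\tau/|d^i|)^T$. Letting $\tau\to0$ proves the second claim.

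On $\mathcal G$, the choice $2\tau n^2=n^{-32/\epsilon^2}$ makes this probability at most $2^{-2\nu}$, by (4). A union bound over the at most $n2^\nu$ sums proves the first claim. ∎

**Theorem 3.**

*(a) With probability one, $G_c(\theta_0)$ determines all plant transfer functions. This holds among networks of the prescribed orders if $h=1$, and among all networks of strictly proper rational modules if $h=3$.*

*(b) With high probability, every $\theta\in\Theta$ with $\Delta=\|G_c(\theta)-G_c(\theta_0)\|_2\le1$ satisfies*

$$
\max_j\|G^j(\theta)-G^j(\theta_0)\|_2\le n^\kappa\Delta^{1/\kappa}. \tag{10}
$$

*Proof:* Division in (5) gives the roots, the trunks, and all $S^i_{tt'}$ and $Z^g$. By Lemma 1 only an exchange pattern $\sigma$ remains undetermined. Equation (8) and Lemma 2 force $\sigma=0$. This proves (a).

For (b), the roots have error at most $\Delta$. Since $|G^{0h}|\ge4/5$ on the unit circle, the trunks and the functions $Z^g$ have error at most $n^\kappa\Delta$. For real $z\in[2,3]$, every $G^j(z)$ lies in $[1/4,3]$, and $|F(z)|\le2\|F\|_2$ for every stable $F$. Hence the values $S^i_{tt'}(z)$ have error at most $\kappa\Delta$.

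Let $\alpha$ collect the $4h$ plant coefficients of the leaves of one cell, and let $\alpha^*$ be the result of exchanging its chains. Let $\psi(\alpha)$ list the values of all $S_{tt'}$ at twelve fixed points in $[2,3]$. These values determine the functions, which are strictly proper and have order at most six.

We use the Łojasiewicz inequality [18, Corollary 2.6.7]. It states that if two continuous semialgebraic functions on a compact semialgebraic set are such that the first vanishes wherever the second does, then a positive integer power of the first is bounded in absolute value by a constant times the second. With Lemma 1 it gives

$$
\operatorname{gap}(\alpha)\,\min\{\|\alpha'-\alpha\|,\|\alpha'-\alpha^*\|\}\le\kappa\|\psi(\alpha')-\psi(\alpha)\|^{1/\kappa}.
$$

This inequality concerns a fixed number of first-order modules, so its constants do not depend on $n$.

On $\mathcal G$ there is consequently a $\sigma$ such that the leaf transfer functions of $\theta$ are within $n^\kappa\Delta^{1/\kappa}$ of those of $\theta_0^\sigma$. If $\sigma=0$, we are done. Otherwise, comparing $Z^g(\theta)$ with both $Z^g(\theta_0)$ and $Z^g(\theta_0^\sigma)$ gives

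$$
\Big\|\sum_{i\in I_g}\sigma_iF^i(\theta_0)\Big\|_2\le n^\kappa\Delta^{1/\kappa}
$$

for every $g$. By Lemma 2 the right-hand side of (10) is then at least six, after increasing $\kappa$. This bounds every leaf error by (6). ∎

*Remark 1:* With independent white excitation, Assumptions A1–A5 of [8] hold at $\theta_0$ with probability one. The polynomials $A^j$ and $B^j$ are almost surely coprime, the measured signals are distinct outputs, and the noise zeros have modulus below $2/3$. Assumption A5 holds in the sense of Theorem 3(a).

## IV. Maximum Likelihood Estimation

In this section and the next, the entries of $r_1,\dots,r_N$ are independent uniform signs, independent of the parameters and disturbances. Given $r$, the stacked root outputs $x$ are Gaussian with mean $\mu_\theta$ and covariance $\Sigma_\theta$. Up to a constant, the log-likelihood is

$$
L_N(\theta)=-\tfrac12(x-\mu_\theta)^T\Sigma_\theta^{-1}(x-\mu_\theta)-\tfrac12\ln\det\Sigma_\theta .
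$$

Maximizing it over $\Theta$ is the ML problem with zero initial values in [8, Proposition 1]. We need a bound that keeps track of the network size. Its proof is in Appendix A.

**Lemma 4.** *Uniformly in $\theta_0\in\Theta$ and $N\ge n^\kappa$, the following holds with high probability. Every $\theta\in\Theta$ with $L_N(\theta)\ge L_N(\theta_0)-\sqrt N$ satisfies*

$$
\|G_c(\theta)-G_c(\theta_0)\|_2\le n^\kappa N^{-1/4}.
$$

Combining Lemma 4 with Theorem 3(b) gives the following result.

**Theorem 5.** *Let $\theta_0$ be uniform on $\Theta$, let $0<\eta<1$ and let $N\ge(n/\eta)^\kappa$. Measure only the $h$ root outputs. With high probability, every $\hat\theta\in\Theta$ whose log-likelihood is within $\sqrt N$ of the maximum satisfies*

$$
\max_j\|G^j(\hat\theta)-G^j(\theta_0)\|_2\le\eta .
$$

*In particular, this holds for the ML estimate.*

## V. Estimation with Additional Sensors

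One more sensor in each cell removes the need for optimization.

**Theorem 6.** *Let $0<\eta<1$ and $N\ge(n/\eta)^\kappa$. From the $n+h$ signals $y^{0t}$ and $y^{ih+}$, one can compute in time polynomial in $N$ estimates that satisfy $\max_j\|\hat G^j-G^j(\theta_0)\|_2\le\eta$ with high probability.*

*Proof:* Correlating the measured signals with delayed copies of $r$ gives finite impulse response estimates of their transfer functions, with error at most $n^\kappa N^{-1/4}$; see Appendix A.

The transfer function from $r^{it}$ to $y^{ih+}$ is $G^{it+}\cdots G^{ih+}$, so ratios give every $G^{it+}$. Ratios in (5) give the roots and $S^i_{tt}$, and then $G^{it-}=S^i_{tt}-G^{it+}$. We carry out these operations at $z=2$ and $z=3$, where all divisors are bounded away from zero. For a first-order module, $1/G(z)=(z+a)/b$, so these two values give $(a,b)$ with error at most $n^\kappa N^{-1/4}$.

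Finally, multiplying the estimate of $G^{0h}G^i$ by $(z+\hat a^{0h})/\hat b^{0h}$ gives a finite impulse response estimate of the trunk with an error bound of the same form. ∎

## VI. Computational Complexity

A *procedure with $p$ sensors* is a randomized algorithm that knows the interconnection and $\Theta$, and runs an experiment from rest. It chooses $r_k$ using what it has read before time $k$. At any time it may name module inputs or outputs, at most $p$ in total. It may read the whole past record of a named signal, rounded to as many binary digits as it requests. At the end it returns estimates $\hat b^i$ of the gains $b^{ih+}$.

The procedure is *polynomial* if its running time and the entries of $r$ are bounded in magnitude by a polynomial in $n$ on every run. This polynomial is arbitrary and may be much larger than the record length in Theorem 5. A leaf gain is the first impulse response coefficient of the leaf, so a lower bound on its error also applies to transfer function estimates.

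We use the following form of the learning with errors assumption.

> **LWE.** For every positive integer $K$ there are moduli $q=q(\ell)$ with $\ell^K\le q\le\ell^{O(1)}$, and distributions $\chi_\ell$ on the integers of magnitude at most $q\ell^{-K}$, with the following property. Let $T$ be polynomially bounded in $\ell$. Independently draw $Q\in\mathbb Z_q^{T\times\ell}$, $w\in\mathbb Z_q^\ell$ and $v\in\mathbb Z_q^T$ uniformly, and $\beta$ from $\chi_\ell^T$. Then polynomial-size circuits distinguish $(Q,Qw+\beta)$ from $(Q,v)$ only with an advantage that is eventually smaller than every inverse polynomial.

Regev [19] showed that, for a rounded Gaussian $\chi_\ell$ and a suitable prime $q$, a distinguisher yields quantum algorithms for worst-case lattice problems with polynomial approximation factors.

The assumption also covers polynomially many vectors $Qw^i+\beta^i$ with a common $Q$ and independent $w^i,\beta^i$. To see this, replace them by uniform vectors one at a time.

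We will encode such vectors in the low-order digits of the trunk numerators. Uniform vectors then give a typical network. LWE vectors give a network in which many exchange patterns produce almost the same measurements. Put $\ell=\lceil\sqrt\nu\rceil$, and let $Z$ be the row vector with entries $Z^g$.

**Lemma 7.** *Fix $K$ and let $n^K\le q\le n^{O(1)}$. There is a randomized map, using polynomially many arithmetic operations, from vectors $v^1,\dots,v^n\in\mathbb Z_q^T$ to a parameter $\vartheta$, with the following properties.*

*(a) The trunk numerator coefficients lie in $[1,3]$. All other parameters are uniform on their intervals and independent of the $v^i$.*

*(b) If the $v^i$ are independent and uniform, then the law of $\vartheta$ is within total variation distance $1/n$ of the uniform law on $\Theta$.*

*(c) Suppose that $v^i=Qw^i+\beta^i$, where all entries of the $\beta^i$ have magnitude at most $qn^{-K}$, and that $\mathcal G$ holds for $\vartheta$. Then there is a set $\mathcal Z$ of at most $2^{\epsilon^2n/2}$ strictly proper row vectors such that every $\sigma$ has a $\hat Z(\sigma)\in\mathcal Z$ with*

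$$
\|Z(\vartheta^\sigma)-\hat Z(\sigma)\|_1\le n^{1-K}. \tag{11}
$$

*Proof:* Draw a parameter uniformly from $\Theta$, and return it unchanged if $\mathcal G$ fails. Otherwise put $\omega=n^{-5}$ and draw independent $\xi^i_l$ uniformly from $[0,1)$. For each $i$, and for $l=1,\dots,T$ in order, increase $b^i_l$ by the unique amount in $[0,\omega/|d^i|)$ for which

$$
f^i_l\equiv\frac{\omega}{q}(v^i_l+\xi^i_l)\pmod\omega. \tag{12}
$$

By (9) this is possible and preserves the earlier congruences. Each increment is at most $n^{-3}$, which proves (a).

In case (b), the right-hand sides of (12) are independent and uniform modulo $\omega$. Given the initial draw, the increments are thus independent and uniform on $[0,\omega/|d^i|)$. In particular, their law does not depend on the initial trunk numerators. Each increment changes the uniform law on $[1,2]$ by at most $n^{-3}$ in total variation, and there are $nT\le n^2$ increments. This proves (b).

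For (c), fix a group and write $f^i=(f^i_1,\dots,f^i_T)$. Summing (12) gives

$$
\sum_{i\in I_g}\sigma_if^i\equiv\frac\omega q\,Q\sum_{i\in I_g}\sigma_iw^i+\frac\omega q\sum_{i\in I_g}\sigma_i(\beta^i+\xi^i)\pmod{\omega\mathbb Z^T}.
$$

The last term has absolute sum at most $2T\nu\omega n^{-K}\le n^{-K}$. By (6), every impulse response coefficient of $F^i$ has magnitude at most $3\cdot\frac32\cdot6=27$. The left-hand side is therefore within $n^{-K}$, in absolute sum, of the set

$$
\Big\{\frac\omega qQw+\omega k:\ w\in\mathbb Z_q^\ell,\ k\in\mathbb Z^T\Big\}\cap[-28n,28n]^T.
$$

This set has at most $q^\ell(56n^6+1)^T\le q^\ell n^{7T}$ elements.

It remains to approximate the coefficients of $\sum_{i\in I_g}\sigma_iF^i$ beyond lag $T+1$. By (7), all but the first $O(\log n)$ of them have absolute sum at most $n^{-K}/2$. Round the remaining ones with total error at most $n^{-K}/2$. There are $2^{O(\log^2n)}$ possible results. The implied constants depend on $K$.

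By (8), each $Z^g(\vartheta^\sigma)$ is thus within $2n^{-K}$ of a member of a set whose binary logarithmic size is at most

$$
\ell\log_2q+7T\log_2n+O(\log^2n)=\tfrac7{16}\epsilon^2\nu+o(\nu)\le\tfrac12\epsilon^2\nu .
$$

Taking the product over the $n/\nu$ groups proves (c). ∎

**Theorem 8.** *Assume LWE, let $h\in\{1,3\}$, and let $\theta_0$ be uniform on $\Theta$. For every polynomial procedure with $p<n$ sensors, with high probability,*

$$
\#\Big\{i:\ |\hat b^i-b_0^{ih+}|>\frac\epsilon{10}\Big\}\ \ge\ \frac{n-p}{2}-\epsilon n. \tag{13}
$$

*Proof:* Say that the procedure *succeeds* if (13) fails. Let $P=n^{K_1}$, with $K_1$ an integer, bound its running time and excitation amplitude. Put $K=2K_1+3$, and take $q$ and $\chi_\ell$ from the assumption with exponent $2JK$. Since $\ell^{2JK}\ge n^K$, the requirements of Lemma 7 hold.

Consider the following test of vectors $v^1,\dots,v^n$. Construct $\vartheta$ by Lemma 7, draw a uniform $\sigma$, simulate the procedure on the network $\vartheta^\sigma$, and accept if it succeeds. Appendix B shows that polynomial precision suffices for this test.

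For uniform $v^i$, Lemma 7(b) shows that the acceptance probability is within $1/n$ of the success probability under a uniform $\theta_0$. By the assumption, it is therefore enough to prove that the acceptance probability tends to zero for LWE vectors.

Fix such vectors and $\vartheta$. We may assume that $\mathcal G$ holds and that at most $\epsilon n/2$ cells have $|d^i|\le\epsilon/5$. The latter event has high probability because the $d^i$ are independent and each satisfies this inequality with probability at most $2\epsilon/5$.

*Step 1: Replacing $Z$ by its approximation.* Fix also $\sigma$. Let $E$ be the actual experiment. Let $\hat E$ be the experiment in which

$$
\zeta=\big(Z(\vartheta^\sigma)-\hat Z(\sigma)\big)\rho
$$

is subtracted from the root input $u^{0h}$. We compare them through the experiments $E_i$ in which $\zeta$ is instead subtracted from the trunk output $y^i$.

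Experiment $E_i$ is obtained from $E$ by shifting the disturbance $e^i$ by $-\zeta/H^i$. The shift at time $k$ is determined by the past. By (6) and (11), its magnitude is at most $2Pn^{1-K}$. The disturbances are Gaussian with variance at least one, and there are at most $P$ time steps. The chain rule therefore bounds the relative entropy between the two experiments by $2P^3n^{2-2K}$. By Pinsker's inequality, their total variation distance is at most $P^{3/2}n^{1-K}$.

A trunk output feeds only the root $0h$. Hence $E_i$ and $\hat E$, run with the same random variables, give identical runs as long as $y^i$ is not named. Since $p<n$, there is a smallest index $I$ such that $y^I$ is never named. It follows that

$$
\begin{aligned}
\Pr\nolimits_E(\text{success})&=\sum_{i=1}^n\Pr\nolimits_E(\text{success},\,I=i)\\
&\le\sum_{i=1}^n\Pr\nolimits_{E_i}(\text{success},\,I=i)+P^{3/2}n^{2-K}\\
&\le\Pr\nolimits_{\hat E}(\text{success})+1/n .
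\end{aligned} \tag{14}
$$

*Step 2: What the procedure can observe.* We now let $\sigma$ be uniform again. Generate the disturbances for the modules of $\vartheta$, and exchange them together with the chains. This gives the correct law for $\vartheta^\sigma$. Condition on these disturbances and on the random bits of the procedure.

For given excitation, the signals in cell $i$ depend on $\sigma$ only through $\sigma_i$. The sums $y^{it+}+y^{it-}$ are unaffected by an exchange, except for the response to $\rho^g$ when $t=h$. In $\hat E$, the root inputs and outputs consequently depend on $\sigma$ only through $\hat Z(\sigma)$.

*Step 3: Counting.* For each fixed $Z_*\in\mathcal Z$, consider the run with $Z_*$ in place of $\hat Z(\sigma)$. By Step 2, this run is a deterministic decision tree that queries at most $p$ bits of $\sigma$. Convert its output to a guess $\hat\sigma$ by choosing, in each cell, whichever of the two last-stage gains is closer to $\hat b^i$.

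Conditionally on the answers to the queries, at least $n-p$ bits of $\sigma$ remain independent and uniform. By Hoeffding's inequality, the probability that $\hat\sigma$ has fewer than $(n-p)/2-\epsilon n/2$ wrong bits is at most $e^{-\epsilon^2n/2}$. The run in $\hat E$ is the one with $Z_*=\hat Z(\sigma)$. A union bound over $\mathcal Z$ bounds the corresponding probability for that run by

$$
2^{\epsilon^2n/2}e^{-\epsilon^2n/2}\to0 .
$$

A wrong bit gives a gain error of at least $|d^i|/2$. This exceeds $\epsilon/10$ except in at most $\epsilon n/2$ cells. Thus the success probability in $\hat E$ tends to zero, and by (14) so does the success probability in $E$. ∎

If $p\le(1-4\epsilon)n$, then (13) gives at least $\epsilon n$ inaccurate modules. Since $M=3n+1$ for $h=1$ and $M=7n+3$ for $h=3$, choosing $\epsilon\le\delta/2$ gives the thresholds stated in the introduction. The term $(n-p)/2$ in (13) is what results from guessing the order of the chains in every cell without a sensor.

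**Corollary 8.1.** *Assume LWE and consider the experiment of Theorem 5, with $N\ge n^\kappa$ polynomial in $n$. The probability that a polynomial-time algorithm finds a point of $\Theta$ whose log-likelihood is within $\sqrt N$ of the maximum tends to zero.*

*Proof:* By Theorem 5 with $\eta=\epsilon/10$, such a point has all leaf gain errors at most $\epsilon/10$, outside an event of vanishing probability. This violates (13) with $p=h$. ∎

## VII. Discussion

The closed-loop transfer matrix is easy to estimate in these networks, as Appendix A shows. The difficult step is the passage from this estimate to the modules. Theorem 3 shows that the passage is stable, but no choice of initialization, relaxation or criterion makes it computable in polynomial time under LWE.

Our one-sensor example must use the prescribed orders. Suppose that a single signal $J_yy+J_rr$ is measured in any network of the form (1)–(2). With $G=\operatorname{diag}(G^j)$, put $\pi=J_y(I-G\Upsilon)^{-1}G$. Then

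$$
G_c=\pi\Omega+J_r,\qquad \pi_j=G^j\,(J_y+\pi\Upsilon)_j .
$$

Identifiability requires every factor $(J_y+\pi\Upsilon)_j$ to be nonzero. If $w^T\Omega=0$ with $w\ne0$, then $\pi+z^{-k}w^T$ defines, for large $k$, different strictly proper modules with the same $G_c$. Identifiability without order restrictions therefore forces $\Omega$ to have full row rank. In that case the modules follow from a linear system and divisions. We do not know whether two sensors can replace three in our second family.

The lower bound concerns specially designed interconnections whose size grows. It does not say that every partially measured network is hard. The proof uses growing trunk orders and the damping in (3), and the exponent in Theorem 5 is large. We have not obtained the result for modules of bounded order.

## VIII. Conclusions

We constructed ARMAX networks that ML identifies from one or three sensors and polynomially many samples, for most parameters in a box. Under LWE, polynomial-time methods with polynomially bounded excitation need a number of sensors proportional to the number of modules, and a correlation method nearly matches this bound. A measurement pattern can thus satisfy identifiability conditions and give accurate ML estimates while admitting no polynomial-time estimator.

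## IX. Appendix

### A. Convergence of the Closed-Loop Estimates

Let $R=T+\lceil10\ln N\rceil$. By (7), the impulse response coefficients beyond lag $R$ have absolute sum at most $n^\kappa N^{-4}$.

Take two distinct pairs consisting of a component of $r$ and a lag. The products of the corresponding delayed signals, for $R<k\le N$, are uncorrelated, have mean zero and have magnitude at most one. Their average $\bar m$ therefore satisfies

$$
\mathbb E[\bar m^2]\le1/(N-R). \tag{15}
$$

*Correlation estimates.* For a measured signal $x$ and $1\le l\le R$, estimate the coefficient at lag $l$ by $(N-R)^{-1}\sum_{k>R}x_kr_{k-l}^T$. By (7) and (15), the other lags and components contribute a root mean square error of at most $n^\kappa N^{-1/2}$. The same bound holds for the disturbances, since they are independent of $r$ and their contribution to $x$ has covariance at most $n^\kappa I$. Summing over the lags and using Markov's inequality gives the bound used in Theorem 6.

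*Proof of Lemma 4:* The spectral norm of a finite Toeplitz convolution matrix is at most the $\|\cdot\|_1$ norm of its transfer function. Each root disturbance enters only its own measured signal. Hence (6) and (7) give

$$
\tfrac14I\preceq\Sigma_\theta\preceq n^\kappa I. \tag{16}
$$

They also bound $\mu_\theta$ and the partial derivatives of $\mu_\theta$ and $\Sigma_\theta$ by $N^\kappa$. With a prime denoting a partial derivative and $\tilde x=\Sigma_\theta^{-1}(x-\mu_\theta)$,

$$
L_N'=(\mu_\theta')^T\tilde x+\tfrac12\tilde x^T\Sigma_\theta'\tilde x-\tfrac12\operatorname{tr}(\Sigma_\theta^{-1}\Sigma_\theta').
$$

With high probability $\|x\|\le N^\kappa$, and then $|L_N'|\le N^\kappa$ throughout $\Theta$. There is thus a fixed grid $\Gamma\subset\Theta$ with $\ln|\Gamma|\le n^\kappa\ln N$ such that, on this event, moving any $\theta$ to its nearest grid point changes both $L_N$ and $\mu_\theta$ by at most one.

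Condition on $r$. For $\theta\in\Gamma$, put $\bar\Sigma=(\Sigma_\theta+\Sigma_{\theta_0})/2$ and $\tilde\mu=\mu_\theta-\mu_{\theta_0}$. Gaussian integration gives

$$
\mathbb E\big[e^{(L_N(\theta)-L_N(\theta_0))/2}\big]
=\frac{(\det\Sigma_\theta\det\Sigma_{\theta_0})^{1/4}}{(\det\bar\Sigma)^{1/2}}\,
e^{-\tilde\mu^T\bar\Sigma^{-1}\tilde\mu/8}.
$$

The determinant factor is at most one, by concavity of $\ln\det$. Markov's inequality and (16) give

$$
\Pr\big(L_N(\theta)\ge L_N(\theta_0)-\sqrt N-1\big)\le\exp\Big(\frac{\sqrt N+1}{2}-\frac{\|\tilde\mu\|^2}{8n^\kappa}\Big).
$$

Take a union bound over $\Gamma$ and pass to nearest grid points. With high probability, every $\theta$ in the lemma then satisfies

$$
\|\mu_\theta-\mu_{\theta_0}\|^2\le n^\kappa\sqrt N. \tag{17}
$$

Finally, let $\phi_k=(r_k,\dots,r_{k-R})$. The matrix $(N-R)^{-1}\sum_{k>R}\phi_k\phi_k^T$ has unit diagonal. By (15), its expected squared Frobenius distance from $I$ is $O(n^2R^2/N)$. It is therefore at least $I/2$ with high probability. Together with the bound on the coefficients beyond lag $R$, this gives

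$$
\|\mu_\theta-\mu_{\theta_0}\|\ge\sqrt{(N-R)/2}\;\|G_c(\theta)-G_c(\theta_0)\|_2-n^\kappa
$$

for all $\theta\in\Theta$. Combining this with (17) proves the lemma. ∎

### B. Finite Precision

The test in Theorem 8 was described in real arithmetic. Couple it with a version that carries $D$ binary digits. Outside an event of vanishing probability, all numbers are polynomially bounded and all divisors are at least inverse polynomial. There are polynomially many operations. As long as their discrete decisions agree, the two versions therefore differ by at most $2^{\operatorname{poly}(n)-D}$.

The discrete decisions are the test of $\mathcal G$, the reduction modulo $\omega$ in (12), the rounding of readings, and the final comparison of gain errors with $\epsilon/10$. Each compares a random variable with one of at most $2^{\operatorname{poly}(n)}$ thresholds.

These variables have bounded densities under suitable conditioning. For the parameter comparisons, this follows from the initial uniform draw. For a signal at time $k$, it follows by conditioning on the past and on $r_k$, since the signal contains a new Gaussian term of variance at least one. The only exceptions are the inputs of the first-stage leaves. They are sums of the procedure's own excitation values and are computed exactly.

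A union bound over all signals, times and decisions shows that a sufficiently large polynomial $D$ makes the two versions agree with high probability.
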